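# Convex Chaining: Near-Minimax Fixed-Design and Batch Regret for Gaussian Process Bandits under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing a function of bounded norm in a reproducing kernel Hilbert space (RKHS). The noise has a bounded conditional $(1+\epsilon)$-moment, and its law may depend on the query. We introduce a quantity, the *guessing radius*, that bounds regret from both sides. For every continuous kernel on a compact domain, every fixed sampling design and every $\epsilon\in(0,1]$, it determines the minimax simple regret from $n$ samples within a factor $O(\log n\sqrt{\log\log n})$. It does the same for uniform estimation of reward differences. The constants depend only on the ratio of the norm bound to the noise scale. The guessing radius also determines cumulative regret on the hardest subdomain, up to logarithms, when batch sizes grow by a factor at least of the order of the domain's metric entropy. Our estimator, which is not computationally efficient, chains each point to an average of coarser points. Finally, we treat arbitrary dominated convex statistical models with bounded loss and at most $\exp(n^{O(1)})$ decisions. There the classical mutual-information lower bound is tight, in accuracy and sample size and up to an additive $1/n$, within logarithmic factors for maximizing an affine reward and within $n^{o(1)}$ factors for estimating an affine parameter in any norm.

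## 1 Introduction

In Gaussian process (GP) bandits, a learner uses noisy evaluations to maximize a function in an RKHS (Srinivas et al., 2010). Chowdhury & Gopalan (2019) began the study of noise with only a $(1+\epsilon)$-moment. For general kernels on compact domains, the best known cumulative regret is $\widetilde O\big(\gamma_T^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}\big)$, where $\gamma_T$ is the maximum information gain. It is due to Anonymous (2026), whose algorithm HT-ChainPE samples from a fixed design in each phase and estimates all rewards by chaining.

The lower bounds in that work concern two kernel families in fixed dimension, where a union bound over a grid costs only a logarithm. Chaining matters most on domains with large metric entropy, and there no matching lower bound for general kernels was known. Information gain cannot supply one. Even with Gaussian noise, $d$ independent arms and the $d$-dimensional ball have comparable information gain, but their regrets differ by a factor $\sqrt d$ (Lattimore & Szepesvári, 2020). This leads to the following question.

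*For a given kernel and design, how well can any method optimize from heavy-tailed observations?*

We answer it up to logarithmic factors. Put $q=(1+\epsilon)/\epsilon$. Against the worst noise of unit scale, $n$ samples from a design $w$ carry about $n\,\mathbb E_w|f|^q$ nats of information about $f$. An algorithm that finds a near-maximizer using $u$ nats must also find one with probability about $e^{-u}$ using no information. The guessing radius is the best accuracy compatible with this requirement for all $u$. We show that it is nearly attainable.

- **Every kernel and design.** Theorem 5 gives nearly matching bounds for simple regret and uniform estimation. It needs no smoothness, eigenvalue decay, finite rank or entropy bound.
- **Batches.** Theorem 6 determines cumulative regret on the hardest subdomain for rapidly growing batch schedules. Corollary 7 recovers the rate of HT-ChainPE and shows that its exponent of $\gamma_T$ is optimal for fixed designs. It also gives the fixed-design rate of the squared-exponential (SE) kernel on a high-dimensional cube.
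- **Convex models.** Theorem 8 extends the principle to dominated convex models, without kernels or symmetry.

For fully adaptive algorithms, our bounds differ by the $1/q$-th power of the metric entropy, in addition to logarithms. We do not close that gap.

**Table 1: Results for general kernels or action sets.**

| Work | Model and noise | Sampling | Result |
|---|---|---|---|
| Anonymous (2026) | RKHS ball, heavy tails | adaptive | upper bound in $\gamma_T$ |
| Ma & Scarlett (2026) | RKHS ball, Gaussian | adaptive | lower bound in $\gamma_T$, nearly tight for small entropy |
| Maiti et al. (2026) | unconstrained linear, Gaussian | fixed design | tight up to constants |
| Theorem 5 | RKHS ball, heavy tails | fixed design | tight up to logarithms |
| Theorem 6 | RKHS ball, heavy tails | growing batches | tight up to logarithms on the hardest subdomain |

## 2 Related Work

Heavy-tailed bandits go back to Bubeck et al. (2013). Tajdini et al. (2025) control least-squares weights in $L^{1+\epsilon}$ and take a union bound over actions. Anonymous (2026) instead chains clipped increments in a variance metric. We keep those clipped increments and the elimination rule, but change the weights and the chain. Bartl & Mendelson (2025) also combine robust means with chaining.

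For Gaussian linear bandits, Wagenmaker et al. (2021) bound regret by a Gaussian width. Maiti et al. (2026) show that this width governs fixed designs, and that adaptive sampling can be polynomially better. Their example explains why some restriction on adaptivity is needed for a fixed-design quantity to be tight. Batched bandits are studied by Gao et al. (2019), and with standard kernels by Li & Scarlett (2022) and Ma et al. (2026).

For one linear functional on a convex model, two-point lower bounds are essentially tight (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009). Our weights come from this duality. For many decisions, Chen et al. (2024) bound sample complexity between the maximum and the product of a decision-estimation term and the logarithm of a fractional covering number. Hanneke & Wang (2025) use the same covering notion. The guessing radius localizes it at every information level.

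Chaining with averages appears in PAC-Bayesian analysis (Audibert & Bousquet, 2007). Our separation argument is related to convexified packing (Artstein et al., 2004). The proof of Theorem 8 uses information about the optimal decision (Russo & Van Roy, 2016) and compression of that decision (Dong & Van Roy, 2018). The new step in both of our upper bounds is to build the chain from the lower-bound quantity itself.

## 3 Problem Formulation

Let $k$ be a continuous, nonconstant, positive semidefinite kernel on a compact metric space $\mathcal X$, with $k(x,x)\le1$. Write $\mathcal H_k$ for its RKHS, $\phi(x)=k(x,\cdot)$, and $d_k(a,b)=\|\phi(a)-\phi(b)\|_{\mathcal H_k}$. A query $x_t$ returns $y_t=f(x_t)+\eta_t$. Fix $\epsilon\in(0,1]$, and put $p=1+\epsilon$ and $q=p/\epsilon\ge2$.

**Assumption 1 (Norm bound).** $\|f\|_{\mathcal H_k}\le B$.

**Assumption 2 (Heavy-tailed noise).** Given the history and $x_t$, the noise $\eta_t$ has mean zero and $p$-th absolute moment at most $\sigma^p$, where $\sigma\ge B$.

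The noise need not be identically distributed. Our lower bounds, like those of Anonymous (2026), use laws that depend on the query but not on the history. If $B>\sigma$, one can raise $\sigma$ in the upper bounds and reduce $B$ in the lower bounds. Each side of Theorems 5 and 6 then changes by at most a factor $B/\sigma$.

For a nonempty compact $S\subseteq\mathcal X$, let $\operatorname{gap}_g(a)=\max_Sg-g(a)$ and $\operatorname{osc}g=\sup_Sg-\inf_Sg$. For a probability distribution $w$ on $\mathcal X$ and reals $n\ge0$, $u\ge1$, put
$$\mathcal G_u=\{g:\ \|g\|_{\mathcal H_k}\le B,\ \ n\,\mathbb E_w|g/\sigma|^q\le u\}.$$

**Definition 3 (Guessing radius).** $\mathsf D_n(S,w)$ is the infimum of all $\Delta\ge0$ with the following property. For every $u\ge1$, some distribution $\mu$ on $S$ satisfies
$$\mu\{a:\operatorname{gap}_g(a)\le\Delta\}\ge e^{-u/2}\qquad\text{for all }g\in\mathcal G_u.\tag{1}$$
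We also set $\mathsf D_n^*=\sup_{S\text{ finite}}\ \inf_{w\text{ on }S}\mathsf D_n(S,w)$.

Rescaling functions shows that, for $0<n\le n'$,
$$\mathsf D_{n'}\le\mathsf D_n\le(n'/n)^{1/q}\,\mathsf D_{n'}.\tag{2}$$
Since $e^{-1/2}>1/2$, the events in (1) for $g$ and $-g$ intersect when $u=1$. Hence
$$\operatorname{osc}g\le2\mathsf D_n(S,w)\qquad\text{for all }g\in\mathcal G_1.\tag{3}$$
In particular, $B\operatorname{diam}_{d_k}(\mathcal X)\le2\mathsf D_0^*$. Also $\mathsf D_0^*=\mathsf D_1^*$, because $|g|\le B\le\sigma$ on the norm ball. Thus every $\mathsf D_n^*$ is positive.

**Fixed designs.** Suppose $x_1,\dots,x_n$ are drawn independently from $w$. Define
$$r_n(S,w)=\inf_{\hat x\in S}\sup\ \mathbb E\operatorname{gap}_f(\hat x),\qquad e_n(S,w)=\inf_{\hat f}\sup\ \mathbb E\operatorname{osc}(\hat f-f).$$
The suprema run over instances satisfying Assumptions 1 and 2.

**Batches.** A schedule $\mathbf n=(n_1,\dots,n_M)$ consists of positive integers fixed in advance. Let $t_m=n_1+\dots+n_m$ and $T=t_M$, with $n_0=t_0=t_{-1}=0$. Queries in a batch may depend only on earlier batches. Let $R(S,\mathbf n)$ be the minimax value of $\mathbb E\sum_t\operatorname{gap}_f(x_t)$ with queries in a known set $S$. Put $R^*(\mathbf n)=\sup_SR(S,\mathbf n)$, and let $R_T^*$ be the same quantity for fully adaptive algorithms.

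We write $\gamma_n=\sup_{x_1,\dots,x_n}\frac12\log\det(I+[k(x_i,x_j)])$ and $\Lambda_n=(\log\log(n+16))^{1/q}$. Constants $c,C>0$ are absolute unless stated otherwise.

## 4 Algorithm

### 4.1 Convex chaining

Fix $S$, $w$, an integer $n\ge1$ and $\Delta>2\mathsf D_n(S,w)$. Let $J=1\vee\lceil\log_2n\rceil$ and $u_j=2^j$. Choose a finite $S'\subseteq S$ and a measurable map $\pi:S\to S'$ with $Bd_k(a,\pi(a))\le\Delta/2$. The size of $S'$ enters none of the bounds.

**The chain.** Choose an anchor $a_0\in S'$. A convex chain consists of distributions $\mu_1,\dots,\mu_J$ on $S'$, stochastic matrices $\Pi_0,\dots,\Pi_J$ on $S'$, and weights $\psi_{j,b}\in L^p(w)$ for $b\in S'$, such that:

- **(C1)** $\Pi_0g\equiv g(a_0)$. For $j\ge1$, each row of $\Pi_j$ is entrywise at most $e^{u_j/2}\mu_j$.
- **(C2)** $|g-\Pi_jg|\le\Delta$ on $S'$ for every $g\in\mathcal G_{u_j}$.
- **(C3)** $\|\psi_{j,b}\|_{L^p(w)}\le(\Delta/\sigma)(n/u_j)^{1/q}$, and $|(g-\Pi_jg)(b)-\mathbb E_w[\psi_{j,b}\,g]|\le\Delta$ whenever $\|g\|_{\mathcal H_k}\le B$.

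Lemma 9 shows that a convex chain always exists. It is chosen before the data are collected. Ordinary chaining corresponds to rows that are point masses. Allowing averages makes the set of possible rows convex, so the minimax theorem can produce them from (1).

**The estimator.** Let $\operatorname{clip}_\tau$ be the projection onto $[-\tau,\tau]$, and put $\tau_j=2\Delta n/u_j$. Define
$$\hat g_j(b)=\frac1n\sum_{i=1}^n\operatorname{clip}_{\tau_j}\big(\psi_{j,b}(x_i)y_i\big),\qquad \hat f(a)=\sum_{j=0}^{J-1}(\Pi_J\cdots\Pi_{j+1}\hat g_j)(\pi(a)).\tag{4}$$

**Lemma 4 (Uniform confidence bound).** Under Assumptions 1 and 2, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sup_{a\in S}|\hat f(a)-f(a)+f(a_0)|\le\Delta\big(2+7J+4\log(2/\delta)\big).\tag{5}$$

The estimator does not depend on $\delta$.

### 4.2 Batched elimination

> **Algorithm 1** Convex-chain elimination
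>
> Input: a finite set $S_1$ and a schedule $\mathbf n$. For $m=1,\dots,M$:
>
> 1. Set $\Delta=3\mathsf D^*_{n_m}$. Choose $w_m$ on $S_m$ with $2\mathsf D_{n_m}(S_m,w_m)<\Delta$.
> 2. Query $n_m$ independent draws from $w_m$, and compute $\hat f$ by (4).
> 3. Let $\beta_m$ be the right side of (5) with $\delta=T^{-2}$.
> 4. Set $S_{m+1}=\{a\in S_m:\hat f(a)\ge\max_{S_m}\hat f-2\beta_m\}$.

On a compact domain, take $S_1$ to be an arbitrarily fine finite net. We make no claim about running time.

## 5 Theoretical Results

### 5.1 Fixed designs

**Theorem 5 (Every kernel and design).** Under Assumptions 1 and 2, for every nonempty compact $S\subseteq\mathcal X$, every design $w$ and every $n\ge1$,
$$\frac{c}{\Lambda_n}\,\mathsf D_n(S,w)\ \le\ r_n(S,w)\ \le\ e_n(S,w)\ \le\ C\log(2n)\,\mathsf D_n(S,w).$$
Moreover, every algorithm that chooses its $n$ queries before seeing any reward has worst-case simple regret at least $c\Lambda_n^{-1}\inf_w\mathsf D_n(S,w)$.

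Thus, with a fixed design, finding one near-maximizer is almost as hard as estimating all reward differences. The design need not be supported on $S$, so the theorem also covers optimization from data collected elsewhere in the domain.

### 5.2 Cumulative regret

Let $K\ge1$ be the smallest number such that $\mathcal X$ can be partitioned into at most $e^{K/2}$ sets of $d_k$-diameter at most $\operatorname{diam}_{d_k}(\mathcal X)/T$.

**Theorem 6 (Batched regret).** Suppose Assumptions 1 and 2 hold.

(i) For every schedule, with $N_m=n_{m-1}+Kt_{m-2}$,
$$c\max_{m\le M}\frac{n_m\mathsf D^*_{N_m}}{\Lambda_{N_m}}\ \le\ R^*(\mathbf n)\ \le\ C\log(2T)\sum_{m=1}^Mn_m\mathsf D^*_{n_{m-1}}.$$

(ii) If $n_m\ge Kt_{m-1}$ for $2\le m\le M-1$, then
$$\frac c{\Lambda_T}\max_mn_m\mathsf D^*_{n_{m-1}}\ \le\ R^*(\mathbf n)\ \le\ C\log^2(2T)\max_mn_m\mathsf D^*_{n_{m-1}}.$$

(iii) For fully adaptive algorithms,
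$$\frac{c\,T\mathsf D_T^*}{K^{1/q}\Lambda_{KT}}\ \le\ R_T^*\ \le\ C\log(2T)\,T\mathsf D_T^*.$$

The growth condition in (ii) is empty for two batches. The upper bounds come from Algorithm 1.

**Corollary 7 (Kernel-specific rates).** Suppose Assumptions 1 and 2 hold. In (ii) and (iii), let $\mathcal X=\{-1,1\}^d$ with $d\ge23$, and let constants depend on $\epsilon$, $M$ and $A$.

(i) ***General kernel.*** For $n\ge1$, $\ \mathsf D_n^*\le C\sigma(1\vee\gamma_n)^{\frac{1+3\epsilon}{2(1+\epsilon)}}n^{-1/q}$.

(ii) ***Linear kernel.*** Let $k(x,x')=x^\top x'/d$, $B=\sigma=1$ and $G=d^{1+q/2}$. Then $\inf_w\mathsf D_n(\mathcal X,w)\ge c\min\{1,(G/n)^{1/q}\}$. If $T\ge CGd^{2q^M}$, the best schedule with at most $M$ batches has
$$R(\mathcal X,\mathbf n)=\widetilde\Theta\big(G\,(T/G)^{1/s_M}\big),\qquad s_M=\sum_{i=0}^{M-1}q^{-i}.$$

(iii) ***SE kernel.*** Let $k(x,x')=\exp(-\|x-x'\|^2/(2\omega d))$ with $\omega\ge1$. For $1\le n\le d^A$,
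$$\inf_w\mathsf D_n(\mathcal X,w)\ \asymp\ \max_{m\ge1}\ \min\big\{B\omega^{-m/2},\ \sigma d^{m/2}(d/n)^{1/q}\big\}.$$

Part (i) and Theorem 6(iii) recover the rate of HT-ChainPE in expectation. In part (ii), $G^{1/q}=d^{\frac{1+3\epsilon}{2(1+\epsilon)}}$, so no fixed-design method improves that exponent. In part (iii), resolving the degree-$m$ part of the objective takes order $(\sigma/B)^qd(\omega d)^{mq/2}$ samples. The norm bound, the tails and the entropy of the domain all contribute polynomial factors.

### 5.3 General convex models

Theorem 5 uses the symmetry of the RKHS ball. A known prior mean or a shape constraint breaks that symmetry. The next result needs only convexity.

Let $\mathcal M$ be a convex set of models, and let $m\mapsto P_m$ be an affine map to probability laws dominated by one $\sigma$-finite measure. Let $\mathcal A$ be a finite set of decisions and $\ell:\mathcal M\times\mathcal A\to[0,1]$ a loss. Suppose there is $\kappa\ge1$ such that, for every finitely supported random model $\mathsf m$ and all $a,a'\in\mathcal A$,
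$$\mathbb E\ell(\mathsf m,a')\le\kappa\,\mathbb E\ell(\mathsf m,a)+\ell(\mathbb E\mathsf m,a').\tag{6}$$
Two kinds of loss satisfy (6).

- **Simple regret.** Let $\ell(m,a)=\max f_m-f_m(a)$ with $f_m$ affine in $m$. Then $\kappa=1$ works, because $\mathbb E\ell(\mathsf m,a')-\mathbb E\ell(\mathsf m,a)=f_{\mathbb E\mathsf m}(a)-f_{\mathbb E\mathsf m}(a')$.
- **Estimation in a norm.** Let $\ell(m,a)=\|f_m-a\|$ with $f_m$ affine. Then $\kappa=2$ works, by the triangle inequality through $a$ and $f_{\mathbb E\mathsf m}$ and by Jensen's inequality.

Let $\mathcal R_n$ be the minimax expected loss from $n$ independent observations. A prior is a finitely valued random index $\Theta$ together with models $m_\Theta\in\mathcal M$. For a single observation $Z\sim P_{m_\Theta}$, define
$$\Phi_n=\sup_{\text{priors}}\ \min\big\{\mathbb E\ell(m_\Theta,U):\ I(\Theta;U)\le n\,I(\Theta;Z)\big\}.$$
The minimum is over channels from $\Theta$ to a decision $U$. This is the classical lower bound from rate-distortion theory (Polyanskiy & Wu, 2025).

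**Theorem 8 (Near-tightness of the mutual-information bound).** Under these assumptions, for all positive integers $n,L,J$,
$$\Phi_n\le\mathcal R_n,\qquad \mathcal R_{LJn}\le(1+\kappa+\dots+\kappa^J)\,\Phi_n+\sqrt{\tfrac12L^{-J}\log|\mathcal A|}.$$

For simple regret, take $L=2$ and $J=O(\log n+\log\log|\mathcal A|)$, so that the last term is at most $1/n$. Accuracy and sample size then each lose a factor $O(J)$. For non-interactive problems, the dependence on the number of decisions is thus doubly logarithmic. The gap in Chen et al. (2024) can be of order $\log|\mathcal A|$.

For estimation with $\log|\mathcal A|\le n^{O(1)}$, take $L=2^J$ and $J=O(\sqrt{\log n})$. Both losses are then $n^{o(1)}$.

Bounds on raw moments or tail probabilities define convex sets of laws. For dominated families, the theorem therefore covers heavy-tailed rewards under a fixed design, with any bounded convex class of mean functions.

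## 6 Conclusion

The guessing radius determines fixed-design regret under heavy-tailed noise for every continuous kernel on a compact domain, up to logarithms. It also determines regret on the hardest subdomain for rapidly growing batches. Efficient computation remains open, as does fully adaptive regret on domains of large entropy.

## References

- Anonymous. Improved regret bounds for Gaussian process bandits under heavy-tailed noise. Submission to ICLR 2027, 2026.
- S. Artstein, V. Milman, S. Szarek, N. Tomczak-Jaegermann. On convexified packing and entropy duality. *Geom. Funct. Anal.*, 2004.
- J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 2007.
- D. Bartl, S. Mendelson. Uniform mean estimation via generic chaining. Preprint, 2025.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- F. Chen, D. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu. Assouad, Fano, and Le Cam with interaction. *NeurIPS*, 2024.
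- S. R. Chowdhury, A. Gopalan. Bayesian optimization under heavy-tailed payoffs. *NeurIPS*, 2019.
- S. Dong, B. Van Roy. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*, 2018.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.
- S. Hanneke, K. Wang. A complete characterization of learnability for stochastic noisy bandits. *ALT*, 2025.
- A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge, 2020.
- Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
- C. Ma, K. Chen, J. Scarlett. Batched kernelized bandits: refinements and extensions. arXiv:2603.12627, 2026.
- C. Ma, J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
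- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. *COLT*, 2026.
- Y. Polyanskiy, Y. Wu. *Information Theory: From Coding to Learning*. Cambridge, 2025.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
- A. Tajdini, J. Scarlett, K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.
- A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

## A Proof of the Upper Bounds

We use the following form of the minimax theorem (Sion, 1958). For a separately continuous, separately affine function on a product of two convex sets, the minimum and supremum commute if the minimizing set is compact.

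### A.1 Existence of the chain

**Lemma 9.** If $\Delta>2\mathsf D_n(S,w)$, a convex chain exists.

*Proof.* **Proof outline.** The minimax theorem gives the matrices, and the Hahn–Banach theorem gives the weights.

**Matrices.** For $j=0$, (C2) follows from (3). For $j\ge1$, take a distribution satisfying (1) at level $u_j$ and accuracy $\Delta/2$. Let $\mu_j$ be its image under $\pi$. Then
$$\mu_j\{\operatorname{gap}_g\le\Delta\}\ge e^{-u_j/2}\qquad\text{for all }g\in\mathcal G_{u_j}.$$

Let $\mathcal P_j$ be the compact convex set of distributions $\nu\le e^{u_j/2}\mu_j$, and fix $b\in S'$. For each $g\in\mathcal G_{u_j}$, conditioning $\mu_j$ on $\{\operatorname{gap}_g\le\Delta\}$ gives some $\nu\in\mathcal P_j$ with $g(b)-\mathbb E_\nu g\le\Delta$. Since $\mathcal G_{u_j}$ is convex,
$$\min_{\nu\in\mathcal P_j}\ \sup_{g\in\mathcal G_{u_j}}\big(g(b)-\mathbb E_\nu g\big)=\sup_{g\in\mathcal G_{u_j}}\ \min_{\nu\in\mathcal P_j}\big(g(b)-\mathbb E_\nu g\big)\le\Delta.$$
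Use a minimizer as row $b$ of $\Pi_j$. This gives (C1). It also gives (C2), because $\mathcal G_{u_j}=-\mathcal G_{u_j}$.

**Weights.** Put $s=\sigma(u_j/n)^{1/q}$ and $F(g)=(g-\Pi_jg)(b)$. By (C2) and homogeneity,
$$|F(g)|\le\Delta\big(\|g\|_{\mathcal H_k}/B+\|g\|_{L^q(w)}/s\big)\qquad(g\in\mathcal H_k).$$
Give $\mathcal H_k\times L^q(w)$ the norm $\|g\|_{\mathcal H_k}/B+\|h\|_{L^q(w)}/s$. The functional $(g,g)\mapsto F(g)$ extends to this space with norm at most $\Delta$.

On the second factor, the extension is integration against some $\psi_{j,b}$ with $\|\psi_{j,b}\|_{L^p(w)}\le\Delta/s$. On the first factor, it is bounded by $\Delta$ on the ball of radius $B$. These two statements are (C3). ∎

### A.2 Robust chained estimation

*Proof of Lemma 4.* **Proof outline.** We bound an exponential moment of each increment error, transfer it to all dominated averages, and telescope.

**One increment.** For every real $z$,
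$$e^{\operatorname{clip}_1(z)}\le1+z+|z|^p.\tag{7}$$
For $|z|\le1$, this follows from $e^z\le1+z+z^2$. For $z>1$ the right side exceeds $3$, and for $z<-1$ it is at least $1$.

Fix $j<J$ and $b\in S'$, and let $Z_i=\psi_{j,b}(x_i)y_i$. Given the past, $Z_i$ has mean $\mathbb E_w[\psi_{j,b}f]$. Given also $x_i$, the $L^p$ norm of $y_i$ is at most $B+\sigma\le2\sigma$. By (C3) and $p/q=p-1$,
$$\mathbb E\big[|Z_i/\tau_j|^p\mid\text{past}\big]\le(n/u_j)^{p/q-p}=u_j/n.$$
Put $\xi_j(b)=\hat g_j(b)-\mathbb E_w[\psi_{j,b}f]$. Apply (7) to $\pm Z_i/\tau_j$, use $1+z\le e^z$, and condition successively. This gives
$$\mathbb E\exp\big(u_j|\xi_j(b)|/(2\Delta)\big)\le2e^{u_j}.$$

**All averages.** Integrate over $b\sim\mu_{j+1}$ and apply Markov's inequality. Outside an event of probability $\delta e^{-u_j}$,
$$\mathbb E_{b\sim\mu_{j+1}}\exp\big(u_j|\xi_j(b)|/(2\Delta)\big)\le2e^{2u_j}/\delta.$$
Since $\sum_je^{-u_j}<1$, this holds for all $j<J$ with probability at least $1-\delta$. On that event, Jensen's inequality gives, for every distribution $\nu\le e^{u_j}\mu_{j+1}$,
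$$\mathbb E_\nu|\xi_j|\le6\Delta+2\Delta u_j^{-1}\log(2/\delta).\tag{8}$$
Each row of $\Pi_J\cdots\Pi_{j+1}$ is a mixture of rows of $\Pi_{j+1}$. By (C1), it is such a distribution $\nu$.

**Telescoping.** On $S'$,
$$f-f(a_0)=(f-\Pi_Jf)+\sum_{j=0}^{J-1}\Pi_J\cdots\Pi_{j+1}(f-\Pi_jf).$$
Since $u_J\ge n$, we have $f\in\mathcal G_{u_J}$. The first term is therefore at most $\Delta$ in absolute value. Replacing $f-\Pi_jf$ by $\hat g_j$ costs at most $\Delta$ from (C3), plus the right side of (8). Passing from $a$ to $\pi(a)$ costs at most $\Delta/2$. Summing, with $\sum_ju_j^{-1}\le2$, proves (5). ∎

### A.3 Elimination and regret

**Theorem 5.** Integrate (5) over $\delta$ and let $\Delta$ decrease to $2\mathsf D_n(S,w)$. This bounds $e_n$. Maximizing any estimate $\hat f$ over an arbitrarily fine finite net shows that $r_n\le e_n$.

**Theorem 6.** Passing to a fine finite net adds arbitrarily little regret, so let $S$ be finite. Apply Lemma 4 conditionally on the earlier batches. With probability at least $1-1/T$, (5) holds in every batch of Algorithm 1. On that event a maximizer is never removed, and each point of $S_{m+1}$ has gap at most $4\beta_m\le C\log(2T)\mathsf D^*_{n_m}$.

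By (3), every gap is at most $2\mathsf D_0^*$. The first batch and the failure event therefore contribute at most $4n_1\mathsf D_0^*$. This proves the upper bound in (i).

In (ii), $t_m\ge2t_{m-1}$ for $2\le m\le M-1$, so $M\le2+\log_2T$. For (iii), use $n_m=2^{m-1}$, truncated at the horizon. By (2) and $\mathsf D_0^*=\mathsf D_1^*$, the sum in (i) is at most $C\sum_{m\le M}2^m(T/2^m)^{1/q}\mathsf D_T^*\le CT\mathsf D_T^*$. ∎

## B Proof of the Lower Bounds

### B.1 Heavy-tailed observation channel

Earlier constructions use rare rewards of one magnitude. To obtain the cost $|f(x)|^q$ at every point, we use many magnitudes over a common background.

Fix an integer $l_*\ge0$ and put $\chi=\log(2l_*+3)>1$. For $0\le l\le l_*$, let
$$h_l=2^{l/p},\qquad b_l=\frac{2^{-l}}{16(l_*+1)}.$$
Let $Q_0$ put mass $b_l$ at each of $\pm h_l$. The remaining mass $z\ge3/4$ is placed at zero.

For $0<|\theta|\le1$, let $l\le l_*$ be the largest index with $2^{-l}\ge|\theta|^q$. Obtain $Q_\theta$ from $Q_0$ by moving mass $v=|\theta|/(8h_l)\le2^{-l}/8$ from zero to $\operatorname{sign}(\theta)h_l$.

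The mean of $Q_\theta$ is $\theta/8$. Its raw $p$-th moment is $1/8+vh_l^p\le1/4$. Its centered $L^p$ norm is thus at most $4^{-1/p}+1/8<1$. Dropping the negative term in each divergence gives
$$\mathrm{KL}(Q_\theta\|Q_0)\le(b_l+v)\log\Big(1+\frac v{b_l}\Big)\le\frac{3\chi}{16}2^{-l},\qquad \mathrm{KL}(Q_0\|Q_\theta)\le\frac{zv}{z-v}\le\frac3{20}2^{-l}.$$
Either $l=l_*$ or $2^{-l}<2|\theta|^q$. Hence
$$\max\{\mathrm{KL}(Q_\theta\|Q_0),\ \mathrm{KL}(Q_0\|Q_\theta)\}\le\frac\chi2\big(|\theta|^q+2^{-l_*}\big).\tag{9}$$

### B.2 Change of measure

**Lemma 10.** Consider an algorithm that makes $t\ge0$ adaptive queries, then chooses $n\ge0$ further queries together, and then outputs $\hat x\in S$. Suppose $\mathbb E\operatorname{gap}_f(\hat x)\le r$ on every admissible instance.

If $t>0$, suppose $S$ has a partition into at most $e^{K/2}$ sets of diameter at most $\zeta$, with $K\ge1$. If $t=0$, no partition is needed and we put $\zeta=0$. Let $N=n+Kt$. Then
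$$\mathsf D_N(S,w)\le\max\{B\zeta,\ C\Lambda_Nr\},$$
where $w$ is a mixture of the algorithm's query distributions. If $N=0$, the design $w$ is arbitrary.

*Proof.* **Proof outline.** We run the algorithm on pure noise and show that its output is a guess satisfying (1).

**Reference experiment.** Put $c_0=1/800$. Take the smallest $l_*$ with $N\chi2^{-l_*}\le c_0$. Then $\chi\le C\log\log(N+16)$. Let $\mathbb P_0$ be the law of the run when every $y_i/\sigma$ is drawn from $Q_0$.

Under $\mathbb P_0$, let $\mu$ be the law of $\hat x$. Let $w_0$ and $w_1$ be the mean empirical distributions of the two groups of queries. Set $w=(Ktw_0+nw_1)/N$.

**Alternative.** Fix $u\ge1$, with $u\le K$ if $t>0$. Take $g\in\mathcal G_u$, where the class is defined using $N$ and $w$. Then
$$t\,\mathbb E_{w_0}|g/\sigma|^q\le1,\qquad n\,\mathbb E_{w_1}|g/\sigma|^q\le u.$$
Put $\alpha=(c_0/\chi)^{1/q}$. Let $\mathbb P_g$ be the law of the run when $y_i/\sigma\sim Q_{\alpha g(x_i)/\sigma}$. This instance is admissible, with mean function $\alpha g/8$. By Markov's inequality, the event
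$$E=\{\operatorname{gap}_g(\hat x)\le320r/\alpha\}$$
satisfies $\mathbb P_g(E)\ge39/40$.

**Hybrid experiment.** Let $\widetilde{\mathbb P}$ use the reference rewards for the first $t$ queries and the alternative rewards for the last $n$. By the chain rule and (9),
$$\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P_g)\le c_0,\qquad \mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P_0)\le c_0u.$$
Both bounds use the fact that all queries have the same joint law under $\widetilde{\mathbb P}$ as under $\mathbb P_0$. This is where we need the last $n$ queries to be chosen together.

Pinsker's inequality gives $\widetilde{\mathbb P}(E)\ge39/40-\sqrt{c_0/2}=0.95$. The binary entropy on $[0.95,1]$ is at most $0.2$. Data processing therefore gives
$$0.95\log\frac1{\mathbb P_0(E)}\le c_0u+0.2.$$
Thus $\mathbb P_0(E)\ge e^{-u/2}$. So $\mu$ satisfies (1) at accuracy $320r/\alpha\le C\Lambda_Nr$.

**Remaining levels.** If $t>0$ and $u>K$, choose one point from each set of the partition. The uniform distribution on these points satisfies (1) at accuracy $B\zeta$. ∎

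### B.3 Derivation of the regret lower bounds

**Theorem 5.** Apply Lemma 10 with $t=0$. For independent draws from $w$, the design produced by the lemma is $w$ itself. For any other non-adaptive algorithm, it is the mean empirical distribution of the queries. ∎

**Theorem 6.** Fix a finite $S$ and an algorithm on $S$ with worst-case cumulative regret $R$. A uniformly chosen query of batch $m$ has expected gap at most $R/n_m$. It is determined by $t_{m-2}$ adaptive queries followed by one batch of size $n_{m-1}$.

Apply Lemma 10 with $\zeta\le\operatorname{diam}_{d_k}(\mathcal X)/T$, so that $n_mB\zeta\le2\mathsf D_0^*$. Optimize over algorithms and take the supremum over $S$. This gives
$$n_m\mathsf D^*_{N_m}\le\max\{2\mathsf D_0^*,\ C\Lambda_{N_m}R^*(\mathbf n)\}.$$
For $m=1$ the lemma applies with $t=n=\zeta=0$, and gives $\mathsf D_0^*\le CR^*(\mathbf n)$. The first term of the maximum can therefore be absorbed into the second. This proves (i).

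In (ii), $N_m\le2n_{m-1}$, so the claim follows from (2). For (iii), output a uniformly chosen query and apply the lemma with $t=T$ and $n=0$. The same argument gives $T\mathsf D^*_{KT}\le C\Lambda_{KT}R_T^*$. Now use (2). ∎

## C Proof of Corollary 7

### C.1 General kernel

Fix a finite $S$ and put $\lambda=8/n$. For a design $w$, let $A_w=\mathbb E_w[\phi\otimes\phi]$ and $V=A_w+\lambda I$. Lemmas 9 and 10 of Anonymous (2026) provide a design on $S$ with
$$\max_{a\in S}\|V^{-1/2}\phi(a)\|^2=\operatorname{Tr}(V^{-1}A_w)\le\bar\gamma:=1\vee\gamma_n.$$

Let $\rho(a,b)=\|A_w^{1/2}V^{-1}(\phi(a)-\phi(b))\|$. The set $\{A_w^{1/2}V^{-1}\phi(a):a\in S\}$ has diameter at most $2\sqrt{\bar\gamma}$. By Cauchy–Schwarz, its Gaussian width is at most $\bar\gamma$. Sudakov's inequality bounds the log-cardinality of an $r$-separated subset by $C\bar\gamma^2/r^2$. Hence $S$ has a $\rho$-net with at most $e^{u/2}$ points and radius $C\min\{\sqrt{\bar\gamma},\bar\gamma/\sqrt u\}$.

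For $g\in\mathcal G_u$, the identity $g=V^{-1}A_wg+\lambda V^{-1}g$ gives
$$|g(a)-g(b)|\le\rho(a,b)\|g\|_{L^2(w)}+2B\sqrt{\lambda\bar\gamma}.$$
Moreover, $\|g\|_{L^2(w)}\le\sigma(u/n)^{1/q}$. Since $q\ge2$, the uniform distribution on the net satisfies (1) at accuracy $C\sigma\bar\gamma^{1/2+1/q}n^{-1/q}$. Finally, $\frac12+\frac1q=\frac{1+3\epsilon}{2(1+\epsilon)}$. This proves (i).

### C.2 A hard family on the cube

For $z\in\{-1,1\}^d$ and $m\ge1$, let $g_z(x)=(z^\top x/d)^m$. Suppose that $\|g_z\|_{\mathcal H_k}\le H$ for all $z$. We claim that, for every design,
$$\mathsf D_n(\mathcal X,w)\ge c_{m,q}\min\{B/H,\ \sigma d^{m/2}(d/n)^{1/q}\}.\tag{10}$$

Let $z$ be uniform and put $u=d/8$. Khintchine's inequality gives $\mathbb E_z|g_z(x)|^q\le(mq/d)^{mq/2}$ for each $x$. Let $\beta$ be a sufficiently small multiple of the minimum in (10). By Markov's inequality, $\beta g_z\in\mathcal G_u$ with probability at least $1/2$.

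A point $a$ has gap at most $\beta/2$ for $\beta g_z$ only if $|z^\top a|\ge d/2$. By Hoeffding's inequality, this has probability at most $2e^{-d/8}$. If (1) held at accuracy $\beta/2$, averaging over $z$ would give $\frac12e^{-d/16}\le2e^{-d/8}$. This is false for $d\ge23$, which proves (10).

### C.3 Linear kernel

Taking $m=H=1$ in (10) gives the first claim of (ii). Put $s_0=0$, so that $s_m=1+s_{m-1}/q\le2$.

**Upper bound.** Let $a=(T/G)^{1/s_M}$ and $n_m=\lceil Ga^{s_m}\rceil$, truncated at the horizon. Since $\gamma_n\le\frac d2\log(1+n)$, part (i) bounds each term of the sum in Theorem 6(i) by $\widetilde O(Ga)$.

**Lower bound.** Consider a schedule with at most $M$ batches and regret $R$ on the cube. Apply Lemma 10 with $K=2d$ and $\zeta=0$. Writing $R'=C\Lambda_{KT}R$, we obtain
$$n_m\le R'\max\big\{1,\ \big((t_{m-1}+Kt_{m-2})/G\big)^{1/q}\big\}.$$
Put $a=\max\{R'/G,\ K^{q^M}\}$. Then $Ka^{s_{m-2}}\le a^{s_{m-1}}$ for $2\le m\le M$. Induction gives $t_m\le CGa^{s_m}$, and hence $T\le CGa^{s_M}$.

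The assumed lower bound on $T$ rules out $a=K^{q^M}$. Therefore $R'\ge cG(T/G)^{1/s_M}$.

### C.4 SE kernel

Put $a_m=B\omega^{-m/2}$ and $b_m=\sigma d^{m/2}(d/n)^{1/q}$. Let $m_*$ be the largest $m\ge1$ with $b_m\le a_m$, or zero if there is none. Then $m_*\le A$. The maximum in (iii) equals $\max\{a_{m_*+1},\ b_{m_*}\mathbf 1\{m_*\ge1\}\}$.

**Lower bound.** On the cube,
$$k(x,x')=e^{-1/\omega}\sum_{m\ge0}\frac{(x^\top x'/d)^m}{\omega^m\,m!}.$$
Each term is positive semidefinite, so $\|g_z\|_{\mathcal H_k}^2\le e\,\omega^mm!$. Apply (10) with $m=m_*+1$, and also with $m=m_*$ if $m_*\ge1$.

**Upper bound.** Take $w$ uniform. For $u\ge2d$, a uniform guess satisfies (1) with $\Delta=0$. It remains to bound $\operatorname{osc}g$ for $g\in\mathcal G_{2d}$.

We have $k(x,x')=\prod_i(1-\vartheta+\vartheta x_ix_i')$, where $\vartheta=\frac12(1-e^{-2/(\omega d)})\le1/(\omega d)$. Thus $k$ is diagonal in the Walsh basis. Its coefficients of degree greater than $m_*$ sum to
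$$\mathbb P(\mathrm{Bin}(d,\vartheta)>m_*)\le\omega^{-(m_*+1)}.$$
By Cauchy–Schwarz, the part of $g$ of degree greater than $m_*$ is at most $a_{m_*+1}$ in absolute value.

The remaining part involves at most $(d+1)^{m_*}$ characters. It is therefore bounded by $(d+1)^{m_*/2}\|g\|_{L^2(w)}\le Cb_{m_*}$, and it is constant if $m_*=0$. This proves (iii). ∎

## D Proof of Theorem 8

**Proof outline.** We start from a decision that knows the model. At each stage we find a time when the next observation reveals little about that decision. Convexity then lets us replace it by an almost equally good decision that knows less about the model. After $J$ stages, the data alone can imitate it.

**Lower bound.** The observations are independent given $\Theta$. So any decision $U$ computed from $n$ of them satisfies $I(\Theta;U)\le nI(\Theta;Z)$. Hence $\Phi_n\le\mathcal R_n$.

**Reduction to a prior.** By domination, the randomized decision rules form a weak-* compact convex subset of $(L^\infty)^{\mathcal A}$. The risk under each model is affine and continuous on this set. By the minimax theorem, it suffices to bound the Bayes risk of each finitely supported prior.

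Fix such a prior. Let $Z_1,Z_2,\dots$ be the observations, and put $H_s=(Z_1,\dots,Z_s)$.

**Invariant.** For $j=0,\dots,J$, we construct a deterministic time $t_j\le jLn$ and a random decision $U_j$. This decision is generated from $(\Theta,H_{t_j})$ and independent randomness, and satisfies
$$I(\Theta;U_j\mid H_{t_j})\le L^{-j}\log|\mathcal A|,\qquad \mathbb E\ell(m_\Theta,U_j)\le(1+\dots+\kappa^j)\Phi_n.\tag{11}$$
For $j=0$, take $t_0=0$ and let $U_0$ minimize $\ell(m_\Theta,\cdot)$. Point-mass priors show that $\min_a\ell(m,a)\le\Phi_n$ for every $m$, so (11) holds.

**Choosing a time.** Given $(\Theta,H_{t_j})$, the decision $U_j$ is independent of later observations. The chain rule and data processing give
$$\sum_{s=t_j}^{t_j+Ln-1}I(U_j;Z_{s+1}\mid H_s)\le I(U_j;\Theta\mid H_{t_j}).$$
So some $s$ in this range satisfies
$$n\,I(U_j;Z_{s+1}\mid H_s)\le L^{-j-1}\log|\mathcal A|.\tag{12}$$
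Set $t_{j+1}=s$.

**Compression.** For a history $h$ and a decision $a$ of positive conditional probability, define
$$m_{a,h}=\mathbb E[m_\Theta\mid U_j=a,\ H_s=h].$$
This model lies in $\mathcal M$ by convexity. Since $m\mapsto P_m$ is affine, $P_{m_{a,h}}$ is the conditional law of $Z_{s+1}$ given $U_j=a$ and $H_s=h$.

For fixed $h$, the index $U_j$ and the models $m_{U_j,h}$ therefore form a prior. Its one-observation information is $I(U_j;Z_{s+1}\mid H_s=h)$. The definition of $\Phi_n$ provides a channel from $U_j$ to a decision $U_{j+1}$ such that
$$I(U_j;U_{j+1}\mid H_s=h)\le n\,I(U_j;Z_{s+1}\mid H_s=h),$$
$$\mathbb E[\ell(m_{U_j,h},U_{j+1})\mid H_s=h]\le\Phi_n.$$
The channel solves a finite-dimensional compact convex program whose data are measurable in $h$, so it can be selected measurably. Generate $U_{j+1}$ from $(U_j,H_s)$ through this channel.

Data processing gives $I(\Theta;U_{j+1}\mid H_s)\le I(U_j;U_{j+1}\mid H_s)$. Together with (12), this proves the first part of (11) for $j+1$.

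Given $(U_j,H_s)$, the variables $\Theta$ and $U_{j+1}$ are independent. Apply (6) to the conditional law of $m_\Theta$, with $a=U_j$ and $a'=U_{j+1}$, and then average:
$$\mathbb E\ell(m_\Theta,U_{j+1})\le\kappa\,\mathbb E\ell(m_\Theta,U_j)+\Phi_n.$$
This proves the second part.

**The decision rule.** After observing $H_{t_J}$, draw $\hat a$ from the conditional law of $U_J$ given $H_{t_J}$. This uses at most $LJn$ observations.

The divergence of the law of $(\Theta,H_{t_J},U_J)$ from the law of $(\Theta,H_{t_J},\hat a)$ equals $I(\Theta;U_J\mid H_{t_J})$. Since the loss lies in $[0,1]$, Pinsker's inequality and (11) give
$$\mathbb E\ell(m_\Theta,\hat a)\le(1+\kappa+\dots+\kappa^J)\Phi_n+\sqrt{\tfrac12L^{-J}\log|\mathcal A|}.\qquad∎$$
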